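\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ren}{\mathcal{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{IMITATING THE TRUE-PARAMETER BENCHMARK IN STOCHASTIC GRADIENT DESCENT WITH STREAMING INPUT DATA}
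\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic gradient descent (SGD) driven by simulation from an input model that is learned from streaming data. In each stage $D$ observations arrive and $K$ samples must be produced. We ask how close in law an entire run of $T$ stages can be to the benchmark run that knows the true parameter. For an $l$-dimensional exponential family and $K>D$, we determine the optimal tradeoff between the two error exponents of a test that tells the runs apart. In particular, the optimal Kullback--Leibler divergences in the two directions grow like $\frac{l}{2D}(\sqrt K-\sqrt D)^2\log T$ and $\frac{l}{2K}(\sqrt K-\sqrt D)^2\log T$. The best probability with which the runs can be coupled to coincide decays polynomially, with exponent $\frac l2\big(\frac{\sqrt K-\sqrt D}{\sqrt K+\sqrt D}\big)^2$. The lower bounds hold for every sampling rule at almost every parameter, and an explicit matching rule approaches them. In the normal model we also compute the three constants for the Bayesian-SGD algorithm of Liu, Lin, and Zhou, and find each of them strictly suboptimal.
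\end{abstract}

\noindent\textbf{Key words.} streaming input data, stochastic gradient descent, sample amplification, error exponents

\smallskip
\noindent\textbf{AMS subject classifications.} 90C15, 62B15, 62B10

\section{Introduction}\label{sec:intro}
A simulation-based optimization algorithm consumes samples from an input distribution, and its guarantees are usually proved for independent samples from the correct distribution. In applications that distribution is fitted to data, which may keep arriving while the algorithm runs. Song and Shanbhag \cite{SS} and He, Shanbhag, and Song \cite{HSS} analyze stochastic approximation with a point estimate that is refreshed in each period. Liu, Lin, and Zhou \cite{LLZ} propose Bayesian-SGD, which in each stage updates a posterior with $D$ new observations and then takes $K$ gradient steps, using $K$ draws from the posterior predictive distribution. These works bound the optimization error by treating the input error as a bias in the gradient.

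The experiments in \cite{LLZ} suggest a stronger comparison. They run Bayesian-SGD next to a \emph{benchmark}, namely SGD with $K$ draws per stage from the true distribution, and observe similar long-run behavior. The analysis in \cite{LLZ} also shows that, on a discrete parameter set, the predictive Kullback--Leibler (KL) divergences are summable. This implies that the whole run of Bayesian-SGD stays within bounded divergence of the benchmark (Remark~\ref{rem:grid}). It leads to the question of this paper:
\begin{quote}
For a continuous parameter, how close can the law of a whole run be to that of the benchmark, and does posterior predictive sampling come closest?
\end{quote}
The answer determines which guarantees for the benchmark carry over to streaming data with no new analysis and no assumption on the objective. If $K\le D$, one can use the observations themselves as samples. We are therefore mainly concerned with $K>D$, where simulation is cheaper than data.

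The closest problem in the literature is \emph{sample amplification}, which asks one to turn a batch of independent observations into a larger batch that passes for a genuine sample. It goes back to the work of Le Cam \cite{LeCam} and Mammen \cite{Mammen} on the information in additional observations. Axelrod, Garg, Sharan, and Valiant \cite{AGSV} gave it an algorithmic formulation, and Axelrod, Garg, Han, Sharan, and Valiant \cite{AGHSV} obtained optimal rates for exponential families; see \cite{FKMT} for a recent application. In that theory the whole batch is available before any output is due. For a normal location model in dimension $l$, matching the sample means as in \cite{AGHSV} turns $DT$ observations into $KT$ samples at KL divergence
\begin{equation}\label{eq:batch}
\tfrac l2\big(K/D-1-\log(K/D)\big),
\end{equation}
whatever the value of $T$. Thus batch lower bounds cannot detect the growth in $T$ that we find, which is caused by having to produce samples before later data arrive. Greenshtein \cite{Greenshtein} compares sequential experiments, but only in the case of zero deficiency.

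A second related subject is universal coding. Rissanen \cite{Rissanen} showed that a single law on sequences is at divergence at least $(\frac l2-o(1))\log T$ from almost every member of a regular $l$-dimensional family. Bayesian mixtures attain this rate \cite{CB}. That is our problem with no data. We show that a stream of data multiplies Rissanen's constant by exactly $(1-\sqrt{D/K})^2$.

We make three contributions. First, we prove an impossibility result for all sampling rules. If $a,b>0$ and
\[
a\sqrt D+b\sqrt K<\sqrt K-\sqrt D,
\]
then at almost every parameter some event has probability at most $T^{-la^2/2}$ for the benchmark and at least $1-T^{-lb^2/2}$ for the streaming run. Second, we give a sampling rule for which no such event exists when the inequality is reversed. This identifies the optimal constants for both KL divergences and for total variation. It also gives the sharp failure probability below which every guarantee for the benchmark carries over. Third, we compute the corresponding constants for Bayesian-SGD in the normal model. To our knowledge these are the first sharp results on sample amplification from a stream.

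Section~\ref{sec:alg} defines the problem and the algorithms, and Section~\ref{sec:analysis} contains the analysis. Section~\ref{sec:examples} applies it to the test problems of \cite{LLZ}, and Section~\ref{sec:conc} concludes. The technical proofs are in the appendices.

\section{Sampling algorithms for SGD with streaming input data}\label{sec:alg}
Consider the problem with decision-independent uncertainty,
\[
\min_{x\in\mathcal X}\ \E_{f(\cdot;\theta)}[h(x,\xi)],
\]
where $\xi$ takes values in a Borel subset $\Xi$ of a Euclidean space and $\theta$ is unknown. Let $F_\theta$ be the law with density $f(\cdot;\theta)$ and $F_\theta^n$ its $n$-fold product. In stage $t$ a batch $y_t\sim F_\theta^D$ arrives, independently of the past. The algorithm then produces $\xi_t=(\xi_{t,0},\dots,\xi_{t,K-1})$ and iterates
\begin{equation}\label{eq:sgd}
x_{t,j+1}=\Proj_{\mathcal X}\{x_{t,j}-\alpha_{t,j}\nabla_xh(x_{t,j},\xi_{t,j})\},\qquad x_{t+1,0}=x_{t,K},
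\end{equation}
from a fixed initial point with fixed step sizes $\alpha_{t,j}>0$.

\begin{definition}[Sampler]
A \emph{sampler} is a sequence of Markov kernels, not depending on $\theta$, which generate $\xi_t\in\Xi^K$ from $(y_{1:t},\xi_{1:t-1})$. We write $Q_{\theta,T}$ for the resulting law of $\xi_{1:T}$. The \emph{benchmark} law is $P_{\theta,T}=F_\theta^{KT}$.
\end{definition}

Rules with private random memory are covered, since that memory can be integrated out. Bayesian-SGD \cite[Algorithm 2.1]{LLZ} uses the sampler that draws $\theta_{t,j}$ from the posterior given $y_{1:t}$ and then $\xi_{t,j}\sim F_{\theta_{t,j}}$, independently for each $j$.

The iterates are functions of the samples. Upper bounds on the distance between $Q_{\theta,T}$ and $P_{\theta,T}$ therefore pass to the trajectories of \eqref{eq:sgd}, and to those of any other algorithm driven by the samples. Conversely, if the problem is unconstrained and $\xi\mapsto\nabla_xh(x,\xi)$ is injective for every $x$, the trajectory determines the samples. Then lower bounds pass to trajectories as well. We work with the samples from now on.

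\begin{assumption}\label{ass:model}
The model is a minimal exponential family
\[
f(\xi;\theta)=\exp\{\eta(\theta)^\top s(\xi)-\psi(\eta(\theta))\}
\]
with respect to a $\sigma$-finite measure $\nu$, and its natural parameter space is open in $\mathbb R^l$. It is parameterized by the mean $\theta=\E_{F_\theta}s(\xi)\in\mathcal M$. The true parameter lies in a known compact convex set $\Theta\subset\mathcal M$ with nonempty interior.
\end{assumption}

This covers the normal, exponential, gamma, Poisson, and multinomial families. We use the following standard facts \cite{Brown}. The set $\mathcal M$ is open and convex, and $\Sigma(\theta)=\Cov_{F_\theta}s(\xi)=\nabla^2\psi(\eta(\theta))$ is positive definite. The map $\eta$ is a smooth diffeomorphism with derivative $\Sigma^{-1}$. The statistic $s(\xi)$ has an exponential moment that is bounded uniformly on compact parameter sets.

We now describe our sampler. For a block $z\in\Xi^j$ and a \emph{center} $c\in\Theta$, put
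\[
\bar s(z)=\frac1j\sum_{i=1}^js(z_i),\qquad U_c(z)=\sqrt j\,\Sigma(c)^{-1/2}(\bar s(z)-c).
\]
The sampler simulates several blocks from $F_c$ and selects one whose standardized mean $U_c$ is close to that of the latest data. Predictive sampling adds independent simulation noise to the noise in the data, whereas this rule reuses the noise in the data as simulation noise. The selection is a minibatch optimal transport coupling, a device known from generative modeling \cite{Fatras,Pooladian}. Coupling through sufficient statistics is the principle behind the batch procedure of \cite{AGHSV}.

\begin{algorithm}[ht]
\caption{Matched sampler}\label{alg:match}
\begin{algorithmic}
\STATE \textbf{input}: epoch length $B$ (in stages), number of candidates $N$, and a center rule: either the \emph{data rule} or the \emph{output rule} with parameter $\beta\in(0,1]$.
\STATE \textbf{initialization}: set $n=DB$ and $m=KB$, fix $c_1\in\Theta$, and use $Z_0\sim F_{c_1}^m$ as the samples of epoch $1$.
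\FOR{$k=1,2,\dots$}
\STATE -- Let $Y_k\in\Xi^n$ be the data received in epoch $k$.
\STATE -- Simulation: draw $N-1$ blocks from $F_{c_k}^n$ and insert $Y_k$ among them at a uniformly random position, giving $Y^{(1)},\dots,Y^{(N)}$. Draw $Z^{(1)},\dots,Z^{(N)}$ from $F_{c_k}^m$. All draws are independent.
\STATE -- Matching: find the lexicographically first permutation $\sigma$ minimizing $\sum_i|U_{c_k}(Y^{(i)})-U_{c_k}(Z^{(\sigma(i))})|^2$. Let $Z_k$ be the partner of $Y_k$, and use it as the samples of epoch $k+1$.
\STATE -- Center update: set $c_{k+1}=\Proj_\Theta\{(w_1+\dots+w_k)/k\}$, where
\[
w_k=\bar s(Y_k)\quad\text{(data rule)},\qquad w_k=c_k+\beta^{-1}(\bar s(Z_k)-c_k)\quad\text{(output rule)}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:match} needs neither a prior nor the horizon, and its work per epoch does not grow with time.

\section{Divergence analysis}\label{sec:analysis}
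We first prove the lower bound, then show that Algorithm~\ref{alg:match} approaches it, and finally treat Bayesian-SGD. Throughout,
\[
\lambda_T=\tfrac l2\log T,\qquad \rho=K/D.
\]
We say that a sampler is \emph{$(a,b)$-detectable at $(\theta,T)$} if there is an event $E\subset\Xi^{KT}$ with
\[
P_{\theta,T}(E)\le e^{-a^2\lambda_T},\qquad Q_{\theta,T}(E^c)\le e^{-b^2\lambda_T}.
\]
The event may depend on $\theta$, just as the failure event of an optimization guarantee does.

\subsection{Lower bound for arbitrary samplers}
Let $\Ren_\gamma(F\|G)=\frac1{\gamma-1}\log\int (dF)^\gamma(dG)^{1-\gamma}$ be the R\'enyi divergence. For $0<\gamma<1$ and any law $R$,
\begin{equation}\label{eq:var}
\Ren_\gamma(F\|G)\le\frac{\gamma}{1-\gamma}\KL(R\|F)+\KL(R\|G),
\end{equation}
with equality when $dR\propto(dF)^\gamma(dG)^{1-\gamma}$ \cite{vEH}. The next lemma converts an arbitrary forecast of $K$ samples into a forecast of $D$ observations. It does so simultaneously for all parameters in a small ball.

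\begin{lemma}\label{lem:proj}
Suppose Assumption~\ref{ass:model} holds. Fix $u>0$, $\gamma\in(0,1)$, and $A>(1+u)/(\gamma\rho)$. There is $r>0$ such that, for every $c\in\Theta$ and every law $G$ on $\Xi^K$, one can measurably choose $\hat\theta=\hat\theta(c,G)\in\mathcal M$ with $|\eta(\hat\theta)-\eta(c)|\le r$ and
\[
\Ren_{1+u}(F_\theta^D\|F_{\hat\theta}^D)\le\min\big\{1,\ A\,\Ren_\gamma(F_\theta^K\|G)\big\}
\qquad\text{whenever }|\eta(\theta)-\eta(c)|\le r.
\]
\end{lemma}

The proof is in Appendix~\ref{app:proj}. We use the lemma to bound the information that the samples carry about $\theta$ by a fraction of itself, plus the cost of resembling both the benchmark and the sampler. Two ingredients are classical. One is passing to a law that lies between two hypotheses \cite{Blahut}. The other is the volume argument for the lower bound on information \cite{Rissanen}.

\begin{proposition}\label{prop:overlap}
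Suppose Assumption~\ref{ass:model} holds, $a,b>0$, and $a\sqrt D+b\sqrt K<\sqrt K-\sqrt D$. Let $\pi$ be the uniform law on $\Theta$ and
\[
O_T(\theta)=\int\min\big\{e^{a^2\lambda_T}dP_{\theta,T},\ e^{b^2\lambda_T}dQ_{\theta,T}\big\}.
\]
There is $T_0$ such that $\int O_T\,d\pi\le2$ for all $T\ge T_0$ and all samplers.
\end{proposition}

\begin{proof}
Put $\gamma=1/(1+a)$ and $u=b\sqrt\rho/(1+a)$. Then
\[
\Big(1+\frac1u\Big)b^2+\frac{1+u}{\gamma\rho}(1+a)=\Big(b+\frac{1+a}{\sqrt\rho}\Big)^2<1.
\]
So we can fix $A>(1+u)/(\gamma\rho)$ with
\begin{equation}\label{eq:slack}
(1+1/u)b^2+Aa<1-A.
\end{equation}
Take $r$ from Lemma~\ref{lem:proj}. No constant below depends on the sampler. Suppose that $\int O_T\,d\pi>2$ for a large $T$.

\emph{Step 1: an intermediate law.} Let $\bP$ and $\bQ$ be the joint laws of $\theta\sim\pi$ and $\xi=\xi_{1:T}$ under the benchmark and under the sampler. Put $\tilde\theta_t=\Proj_\Theta\bar s(\xi_{1:t-1})$ and $t_0=\lceil\log^2T\rceil$. Define
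\[
\mathcal G=\big\{(\theta,\xi):\ |\eta(\tilde\theta_t)-\eta(\theta)|\le r\text{ for }t_0<t\le T,\quad |\tilde\theta_{T+1}-\theta|\le T^{-1/2}\log T\big\}.
\]
Bernstein's inequality gives $\bP(\mathcal G^c)\le Ce^{-(\log T)^2/C}$, so $e^{a^2\lambda_T}\bP(\mathcal G^c)\le1$ for large $T$. Hence the measure $1_{\mathcal G}\min\{e^{a^2\lambda_T}\bP,e^{b^2\lambda_T}\bQ\}$ has mass at least one. Its normalization $\bR$ satisfies
\begin{equation}\label{eq:dom}
\bR(\mathcal G)=1,\qquad \bR\le e^{a^2\lambda_T}\bP,\qquad\bR\le e^{b^2\lambda_T}\bQ.
\end{equation}
We now regard $\bQ$ as the law of $(\theta,y_{1:T},\xi)$, and extend $\bR$ to this space by keeping the same density $d\bR/d\bQ$. Subscripts on $\bR$ denote marginals. Let
\[
J=\KL(\bR_{\theta,\xi}\|\pi\otimes\bR_\xi).
\]
The last condition in $\mathcal G$ gives $(\pi\otimes\bR_\xi)(\mathcal G)\le C(T^{-1/2}\log T)^l$. Since $\bR(\mathcal G)=1$,
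\begin{equation}\label{eq:Jlow}
J\ge\lambda_T-O(\log\log T).
\end{equation}

\emph{Step 2: running the sampler on fictitious data.} Let $G_t$ be a version of the $\bR$-conditional law of $\xi_t$ given $\xi_{1:t-1}$. For $t>t_0$ put $\hat\theta_t=\hat\theta(\tilde\theta_t,G_t)$, which is a function of $\xi_{1:t-1}$ alone. Let $W$ be the uniform mixture of $F_{\theta'}^{Dt_0}$ over a $t_0^{-1/2}$-net of $\Theta$ with $O(t_0^{l/2})$ points. Bounding $W$ below by its component nearest to $\theta$ gives
\[
\sup_{\theta\in\Theta}\Ren_{1+u}(F_\theta^{Dt_0}\|W)=O(\log t_0).
\]

Define a law $\hat Q$ of $(y_{1:T},\xi)$ by running the sampler on $y_{1:t_0}\sim W$ and, for $t>t_0$, on $y_t\sim F^D_{\hat\theta_t}$. This is possible because the sampler produces $\xi_{1:t-1}$ before it receives $y_t$. The law $\hat Q$ does not involve $\theta$. The sampler's kernels cancel in the likelihood ratio, so
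\[
\ell:=\log\frac{d\bQ}{d(\pi\otimes\hat Q)}=\log\frac{dF_\theta^{Dt_0}}{dW}(y_{1:t_0})+\sum_{t=t_0+1}^T\log\frac{dF_\theta^D}{dF^D_{\hat\theta_t}}(y_t).
\]
Put
\[
V=\Ren_{1+u}(F_\theta^{Dt_0}\|W)+\sum_{t=t_0+1}^T\Ren_{1+u}(F_\theta^D\|F^D_{\hat\theta_t})\in[0,\infty].
\]
Under $\bQ$, the batch $y_t$ has law $F_\theta^D$ given $(\theta,y_{1:t-1},\xi_{1:t-1})$. Successive conditioning therefore gives $\E_{\bQ}e^{u(\ell-V)}\le1$, with the convention $e^{-\infty}=0$. On $\mathcal G$ the variable $V$ is bounded, by Lemma~\ref{lem:proj}. Jensen's inequality and \eqref{eq:dom} give $\E_{\bR}(\ell-V)\le b^2\lambda_T/u$.

Replacing $\bR_\xi$ by another law in the definition of $J$ can only increase it. By this fact and data processing,
\begin{equation}\label{eq:Jup}
J\le\KL(\bR\|\pi\otimes\hat Q)=\KL(\bR\|\bQ)+\E_{\bR}\ell\le(1+1/u)b^2\lambda_T+\E_{\bR}V<\infty.
\end{equation}

\emph{Step 3: closing the inequality.} Let $R_t$ be the $\bR$-conditional law of $\xi_t$ given $(\theta,\xi_{1:t-1})$. Apply Lemma~\ref{lem:proj} on $\mathcal G$, and then \eqref{eq:var} with $\gamma/(1-\gamma)=1/a$:
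\[
\E_{\bR}V\le O(\log\log T)+A\sum_{t=1}^T\E_{\bR}\big[a^{-1}\KL(R_t\|F_\theta^K)+\KL(R_t\|G_t)\big].
\]
The chain rule gives
\[
\sum_t\E_{\bR}\KL(R_t\|F_\theta^K)\le\KL(\bR_{\theta,\xi}\|\bP)\le a^2\lambda_T,\qquad\sum_t\E_{\bR}\KL(R_t\|G_t)\le J.
\]
Substituting into \eqref{eq:Jup}, we obtain
\[
(1-A)J\le\big[(1+1/u)b^2+Aa\big]\lambda_T+O(\log\log T).
\]
For large $T$ this contradicts \eqref{eq:slack} and \eqref{eq:Jlow}.
\end{proof}

Since $T_0$ does not depend on the sampler, Proposition~\ref{prop:overlap} also applies to samplers designed for a known horizon. For a fixed sampler it yields a pointwise statement.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass:model} holds, $a,b>0$, and
\[
a\sqrt D+b\sqrt K<\sqrt K-\sqrt D.
\]
Then every sampler is $(a,b)$-detectable at $(\theta,T)$ for Lebesgue-almost every $\theta\in\Theta$ and all sufficiently large $T$.
\end{theorem}

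\begin{proof}
Choose $a'>a$ and $b'>b$ that still satisfy the inequality, and define $O_T$ with $(a',b')$. By Proposition~\ref{prop:overlap}, Markov's inequality, and the Borel--Cantelli lemma, almost every $\theta$ satisfies $O_{2^k}(\theta)\le k^2$ for all large $k$. Let $E$ be the event on which the first term attains the minimum in $O_{2^k}(\theta)$. Then
\[
P_{\theta,2^k}(E)\le k^2e^{-a'^2\lambda_{2^k}},\qquad Q_{\theta,2^k}(E^c)\le k^2e^{-b'^2\lambda_{2^k}}.
\]
For large $k$, this event shows $(a,b)$-detectability at every $T\in[2^k,2^{k+1})$.
\end{proof}

\begin{remark}\label{rem:grid}
The exceptional set cannot be removed. Consider Bayesian-SGD with a discrete prior $\pi_0$ and posterior predictive laws $\hat F_t$. Convexity of the divergence and the telescoping argument of \cite[Appendix C]{LLZ} give, at every atom $\theta$,
\[
\KL(P_{\theta,T}\|Q_{\theta,T})\le K\sum_t\E\,\KL(F_\theta\|\hat F_t)\le K\log\frac1{\pi_0(\theta)}.
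\]
By Theorem~\ref{thm:lower}, when $K>D$ no sampler has bounded divergence on a set of parameters of positive measure.
\end{remark}

\subsection{Upper bound for the matched sampler}
We need three lemmas, which are proved in Appendices~\ref{app:match}--\ref{app:center}. The first describes one matching step when the center is correct.

\begin{lemma}\label{lem:match}
Suppose Assumption~\ref{ass:model} holds. Apply the simulation and matching steps with center $c$ to $Y\sim F_c^n$. Then the selected block $Z$ has law $F_c^m$, and
\[
\varepsilon^2:=\sup_{c\in\Theta}\E|U_c(Y)-U_c(Z)|^2\longrightarrow0\qquad\text{as }\min\{B,N\}\to\infty.
\]
\end{lemma}

Now fix $B$, $N$, and $\theta\in\Theta$, and write $\|v\|_\theta^2=v^\top\Sigma(\theta)^{-1}v$. Let $M_c$ be the law of the selected block when the center is $c$ and $Y\sim F_\theta^n$. Let $R_c^\beta=F^m_{c+\beta(\theta-c)}$, so that $R_c^1=F_\theta^m$. The second lemma says that $M_c$ is close to $R_c^\beta$ with $\beta=\sqrt{D/K}$. In other words, matching corrects a fraction $\sqrt{D/K}$ of the error in the center.

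\begin{lemma}\label{lem:local}
Suppose Assumption~\ref{ass:model} holds and $\beta\in(0,1]$. There is $C<\infty$ such that, for all $c\in\Theta$,
\begin{align*}
\KL(R_c^\beta\|F_\theta^m)&\le\tfrac12m(1-\beta)^2\|\theta-c\|_\theta^2+C|\theta-c|^3,\\
\max\{\KL(R_c^\beta\|M_c),\KL(M_c\|R_c^\beta)\}&\le\tfrac12\big(|\beta\sqrt m-\sqrt n|+\varepsilon\sqrt n\big)^2\|\theta-c\|_\theta^2+C|\theta-c|^3.
\end{align*}
In each of the three divergences the two laws are equivalent, and the log-likelihood ratio has second moment at most $C|\theta-c|^2$ under the first law.
\end{lemma}

The third lemma sums the squared errors of the centers.

\begin{lemma}\label{lem:center}
Let $\theta$ be an interior point of $\Theta$, let $(w_k)$ be adapted to a filtration $(\mathcal H_k)$, and define $(c_k)$ by the center update. Suppose that for constants $v$ and $C$ the errors $e_k=w_k-\theta$ satisfy
\[
\E[e_k\mid\mathcal H_{k-1}]=0,\qquad\E[|e_k|^4\mid\mathcal H_{k-1}]\le C,\qquad\big|\E[\|e_k\|_\theta^2\mid\mathcal H_{k-1}]-v\big|\le C|c_k-\theta|.
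\]
Then $\sum_k\E|c_k-\theta|^3<\infty$, and $(\log k)^{-1}\sum_{i\le k}\|c_i-\theta\|_\theta^2\to v$ in $L^1$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass:model} holds and $K>D$. In each case below, the inputs of Algorithm~\ref{alg:match} can be chosen so that the conclusion holds at every interior point $\theta$ of $\Theta$.
\begin{enumerate}
\item[(i)] If $a,b>0$ and $a\sqrt D+b\sqrt K>\sqrt K-\sqrt D$, then for all large $T$ the sampler is not $(a,b)$-detectable at $(\theta,T)$.
\item[(ii)] If $b>1-1/\sqrt\rho$, then $\KL(P_{\theta,T}\|Q_{\theta,T})\le b^2\lambda_T$ for all large $T$.
\item[(iii)] If $a>\sqrt\rho-1$, then $\KL(Q_{\theta,T}\|P_{\theta,T})\le a^2\lambda_T$ for all large $T$, and
\[
\sup\big\{Q_{\theta,T}(E):\ P_{\theta,T}(E)\le e^{-a^2\lambda_T}\big\}\longrightarrow0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Rounding $T$ up to a multiple of $B$ adds samples and changes $\lambda_T$ by $o(1)$. As the hypotheses are strict, it suffices to treat such multiples. We drop the subscripts of $P$ and $Q$.

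\emph{Parts (i) and (ii).} Use the output rule with $\beta\in[1/\sqrt\rho,1]$, and put
\[
a_\beta=\frac1\beta-1,\qquad b_\beta=1-\frac1{\beta\sqrt\rho}.
\]
As $\beta$ varies, these pairs trace the segment $a\sqrt D+b\sqrt K=\sqrt K-\sqrt D$, $a,b\ge0$. The center $c_k$ is a function of $Z_0,\dots,Z_{k-1}$, and $Y_k$ is independent of those blocks. So under $Q$ the conditional law of $Z_k$ given the earlier blocks is $M_{c_k}$.

Define another law $R$ of the blocks by taking $Z_0\sim F_\theta^m$ and giving $Z_k$ the conditional law $R^\beta_{c_k}$. Under $R$, the variable $w_k$ has conditional mean $\theta$ and conditional covariance $\Sigma(c_k+\beta(\theta-c_k))/(\beta^2m)$. Thus Lemma~\ref{lem:center} applies with $v=l/(\beta^2m)$.

Each of $\log(dR/dP)$ and $\log(dR/dQ)$ is a sum of conditional log-likelihood ratios, one per block. The term of $Z_0$ is integrable and does not depend on $T$. Split the remaining terms into their conditional means under $R$ and a martingale. By Lemma~\ref{lem:local}, the martingale has variance at most $C\sum_{k\le T/B}\E_R|c_k-\theta|^2=O(\log T)$. Lemmas~\ref{lem:local} and~\ref{lem:center} bound the sum of the conditional means. Since $\sqrt n\le\beta\sqrt m$, we obtain
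\begin{equation}\label{eq:llr}
\frac1{\lambda_T}\log\frac{dR}{dP}\le a_\beta^2+o(1),\qquad\frac1{\lambda_T}\log\frac{dR}{dQ}\le(b_\beta+\varepsilon)^2+o(1),
\end{equation}
where the remainders tend to zero in $L^1(R)$.

For (ii), take $\beta=1$, so that $R=P$. Use Lemma~\ref{lem:match} to choose $B,N$ with $b_1+\varepsilon<b$, and take expectations in \eqref{eq:llr}.

For (i), choose $\beta,B,N,a',b'$ with $a_\beta<a'<a$ and $b_\beta+\varepsilon<b'<b$. By \eqref{eq:llr}, uniformly over events with $P(E)\le e^{-a^2\lambda_T}$,
\[
R(E)\le e^{a'^2\lambda_T}P(E)+o(1)=o(1),\qquad Q(E^c)\ge e^{-b'^2\lambda_T}\big(R(E^c)-o(1)\big).
\]
The last expression exceeds $e^{-b^2\lambda_T}$ for large $T$.

\emph{Part (iii).} Use the data rule, and choose $B,N,a'$ with $\sqrt\rho-1+\varepsilon<a'<a$. Work under the actual law of the algorithm, with $\mathcal H_k=\sigma(Z_0,Y_1,Z_1,\dots,Y_k,Z_k)$. Given $\mathcal H_{k-1}$, the block $Z_k$ has law $M_{c_k}$. Lemma~\ref{lem:center} applies with $v=l/n$. Put
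\[
L=\log\frac{dF_{c_1}^m}{dF_\theta^m}(Z_0)+\sum_{k=1}^{T/B-1}\log\frac{dM_{c_k}}{dF_\theta^m}(Z_k).
\]
The argument for \eqref{eq:llr}, with $\beta=1$ in Lemma~\ref{lem:local}, gives $L/\lambda_T\le(\sqrt\rho-1+\varepsilon)^2+o(1)$ with an $L^1$ remainder.

Successive conditioning shows that $\E[e^{-L}1_E]=P(E)$ for product events $E$ in the blocks $Z_k$, and hence for all events in those blocks. Thus $dP/dQ=\E[e^{-L}\mid\xi_{1:T}]$, and Jensen's inequality gives $\KL(Q\|P)\le\E L$. Also,
\[
Q(E)\le\Pr(L>a'^2\lambda_T)+e^{a'^2\lambda_T}P(E).
\]
Both assertions follow.
\end{proof}

The two theorems determine the optimal growth of the usual distances. Define
\[
r_1=\frac{\KL(Q_{\theta,T}\|P_{\theta,T})}{\lambda_T},\qquad r_2=\frac{\KL(P_{\theta,T}\|Q_{\theta,T})}{\lambda_T},\qquad r_3=\frac{-\log(1-\TV(P_{\theta,T},Q_{\theta,T}))}{\lambda_T}.
\]
Here $1-\TV$ is the largest probability with which the two runs can be coupled to coincide.

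\begin{corollary}\label{cor:rates}
Suppose Assumption~\ref{ass:model} holds and $K>D$. Let
\[
r_1^*=\frac{(\sqrt K-\sqrt D)^2}{D},\qquad r_2^*=\frac{(\sqrt K-\sqrt D)^2}{K},\qquad r_3^*=\bigg(\frac{\sqrt K-\sqrt D}{\sqrt K+\sqrt D}\bigg)^2.
\]
Every sampler satisfies $\liminf_Tr_i\ge r_i^*$ for $i=1,2,3$ at almost every $\theta\in\Theta$. For each $i$ and $\delta>0$, some version of Algorithm~\ref{alg:match} satisfies $\limsup_Tr_i\le r_i^*+\delta$ at every interior point of $\Theta$.
\end{corollary}

\begin{proof}
For any event $E$ we have $\KL(Q\|P)\ge Q(E)\log(1/P(E))-\log2$, and likewise with $(P,Q,E)$ replaced by $(Q,P,E^c)$. Moreover, $1-\TV(P,Q)=\min_E\{P(E)+Q(E^c)\}$. For the lower bounds, apply Theorem~\ref{thm:lower} along sequences of admissible pairs $(a,b)$ tending to $(\sqrt{r_1^*},0)$, $(0,\sqrt{r_2^*})$, and $(\sqrt{r_3^*},\sqrt{r_3^*})$. The upper bounds are parts (iii), (ii), and (i) of Theorem~\ref{thm:upper}, the last with $a=b$.
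\end{proof}

\begin{remark}\label{rem:transfer}
Put $p^*=\frac l2(\sqrt{K/D}-1)^2$. If $p>p^*$, Theorem~\ref{thm:upper}(iii) provides one sampler that serves all algorithms and objectives. Any guarantee that fails with probability at most $T^{-p}$ under the benchmark holds with probability tending to one under this sampler. If $p<p^*$, Theorem~\ref{thm:lower} shows that every sampler lacks this property at almost every parameter.
\end{remark}

\subsection{Exact rates for Bayesian-SGD}
We now return to posterior predictive sampling, in the normal location model with a conjugate prior.

\begin{theorem}\label{thm:bayes}
Let $F_\theta=\mathcal N(\theta,\Sigma)$ on $\mathbb R^l$ with $\Sigma$ known and positive definite. Run Bayesian-SGD with a nondegenerate normal prior and any $K,D\ge1$. Put $\kappa=\sqrt{\rho+1/4}-1/2$. Then for every $\theta$,
\[
r_1\to\kappa^2,\qquad r_2\to\frac{\kappa^2}{2\kappa+1},\qquad r_3\to\frac{\kappa^2}{4\kappa+4}.
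\]
\end{theorem}

The proof is in Appendix~\ref{app:bayes}. All three limits are positive even when $K\le D$, where exact imitation is possible. When $K>D$, put $\omega=\sqrt\rho-1$. The optimal constants are then $\omega^2$, $\omega^2/(\omega+1)^2$, and $\omega^2/(\omega+2)^2$, and each is increasing in $\omega$. We have $\kappa>\omega$ because $(\kappa+1)^2=\rho+\kappa+1$. Since also $2\kappa+1<(\kappa+1)^2$ and $4\kappa+4<(\kappa+2)^2$, Bayesian-SGD is strictly suboptimal in all three senses.

\section{Examples}\label{sec:examples}
\subsection{Synthetic test problem}
The first experiment of \cite{LLZ} has $h(x,\xi)=(x-5)^2+0.5\xi x$ and normal $\xi$ with unknown mean, so $l=1$. Without constraints, each step of \eqref{eq:sgd} reveals its sample. All our results therefore apply to the law of the iterates. We take a continuous parameter and a normal prior in place of the grid used there. Table~\ref{tab:rates} evaluates the formulas; no simulation is involved.

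\begin{table}[ht]
\centering
\caption{Coefficients of $\frac l2\log T$: optimal values and those of Bayesian-SGD in the normal model.}\label{tab:rates}
\smallskip
\begin{tabular}{c|ccc|ccc}
&\multicolumn{3}{c|}{Optimal}&\multicolumn{3}{c}{Bayesian-SGD}\\
$K/D$&$r_1$&$r_2$&$r_3$&$r_1$&$r_2$&$r_3$\\\hline
1&0&0&0&0.382&0.171&0.059\\
2&0.172&0.086&0.029&1&0.333&0.125\\
6&2.101&0.350&0.177&4&0.800&0.333\\
100&81&0.810&0.669&90.49&4.519&2.152
\end{tabular}
\end{table}

At $K=D=1$, the setting of that experiment, Bayesian-SGD and the benchmark can be coupled to coincide with probability $T^{-0.0295\ldots+o(1)}$. Their infinite trajectories are mutually singular, although they separate very slowly. As $K/D$ grows, $r_2^*$ and $r_3^*$ remain below one, while the corresponding constants of Bayesian-SGD grow like $\sqrt{K/D}$. These comparisons concern the law of the run and do not rank the samplers by optimization error.

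\subsection{Multi-item newsvendor problem}
The newsvendor problem of \cite{LLZ} has trivariate normal demand with unknown mean and covariance, so $l=9$. Its cost is not differentiable, which places it outside the smoothness assumption of the convergence theory there. Theorem~\ref{thm:upper} makes no assumption on the cost. For $K=2D$, the threshold of Remark~\ref{rem:transfer} is
\[
p^*=\tfrac92(\sqrt2-1)^2\approx0.772.
\]
Hence any guarantee for a subgradient method that fails with probability at most $1/T$ under the true demand holds, with probability tending to one, under a suitable matched sampler.

\section{Conclusions}\label{sec:conc}
We have determined how closely an algorithm fed by streaming data can imitate its true-parameter benchmark in a regular exponential family. The answer depends on the model only through its dimension, and is described by the line $a\sqrt D+b\sqrt K=\sqrt K-\sqrt D$. A matching rule approaches every point of this line, while posterior predictive sampling in the normal model misses all three optimal constants. Our results concern decision-independent uncertainty. The decision-dependent case, where the samples influence which data arrive next, remains open, as do the constants of Bayesian-SGD outside the normal model.

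\appendix
\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}
In this proof we index the family by its natural parameter. Let $\eta_0=\eta(c)$, and let $\mathcal B$ be the closed ball of radius $r$ about $\eta_0$. Write $|v|_0^2=v^\top\nabla^2\psi(\eta_0)v$. Fix $\epsilon\in(0,1)$ with
\[
\frac{1+\epsilon}{(1-\epsilon)^2}\cdot\frac{1+u}{\gamma\rho}\le A.
\]
For small $r$, uniformly in $c\in\Theta$, the ball of radius $(1+2u)r$ about $\eta_0$ lies in a fixed compact subset of the natural parameter space. We may also assume that on this ball $\nabla^2\psi$ lies between $(1-\epsilon)\nabla^2\psi(\eta_0)$ and $(1+\epsilon)\nabla^2\psi(\eta_0)$. For $\eta,\hat\eta\in\mathcal B$, Taylor's formula at $\eta$ gives
\begin{equation}\label{eq:renup}
\begin{aligned}
\Ren_{1+u}(F_\eta^D\|F_{\hat\eta}^D)&=\frac Du\big[\psi(\eta+u(\eta-\hat\eta))-(1+u)\psi(\eta)+u\psi(\hat\eta)\big]\\
&\le\tfrac12(1+\epsilon)(1+u)D\,|\eta-\hat\eta|_0^2.
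\end{aligned}
\end{equation}
This is $O(r^2)$, and so is at most one for small $r$.

Let $g$ be the density of the part of $G$ that is absolutely continuous with respect to $\nu^K$. If $g=0$ almost everywhere, then $\Ren_\gamma(F_\eta^K\|G)=\infty$ and we take $\hat\eta=\eta_0$. Otherwise let $S$ be the sum of $s$ over the $K$ coordinates, and put
\[
\Phi(\eta)=\Ren_\gamma(F_\eta^K\|G)=\frac1{1-\gamma}\Big[\gamma K\psi(\eta)-\log\int e^{\gamma\eta^\top S}g^{1-\gamma}\,d\nu^K\Big]\ge0.
\]
By H\"older's inequality the integral is finite on the natural parameter space, so $\Phi$ is smooth there. Let $G_\eta$ be the law with density proportional to $e^{\gamma\eta^\top S}g^{1-\gamma}$. Then
\[
\nabla\Phi=\frac\gamma{1-\gamma}\big(K\nabla\psi-\E_{G_\eta}S\big),\qquad\nabla^2\Phi=\frac\gamma{1-\gamma}\big(K\nabla^2\psi-\gamma\Cov_{G_\eta}S\big).
\]
The equality case of \eqref{eq:var} and H\"older's inequality give, respectively,
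\[
\KL(G_\eta\|F_\eta^K)\le\frac{1-\gamma}\gamma\Phi(\eta),\qquad\E_{G_\eta}|S|^4\le e^{(1-\gamma)\Phi(\eta)}\big(\E_{F_\eta^K}|S|^{4/\gamma}\big)^\gamma.
\]
By Pinsker's inequality and Cauchy--Schwarz, the first two moments of $S$ under $G_\eta$ therefore approach those under $F_\eta^K$ as $\Phi(\eta)\to0$. This convergence is uniform in $G$ and in $\eta$ in the fixed compact set. Hence there is $\delta>0$, independent of $c$, $G$, and small $r$, such that for $\eta\in\mathcal B$,
\begin{equation}\label{eq:convex}
\Phi(\eta)\le\delta\quad\Longrightarrow\quad|\nabla\Phi(\eta)|\le1\ \text{ and }\ \nabla^2\Phi(\eta)\succeq(1-\epsilon)\gamma K\nabla^2\psi(\eta).
\end{equation}
Decrease $r$ so that $r<\delta/4$ and the right side of \eqref{eq:renup} is at most $A\delta/2$.

If $\min_{\mathcal B}\Phi>\delta/2$, the choice $\hat\eta=\eta_0$ works. Otherwise, the gradient bound in \eqref{eq:convex} shows that $\Phi$ cannot reach $\delta$ along any segment in $\mathcal B$ that starts at a minimizer. So $\Phi$ is strongly convex on $\mathcal B$. Its unique minimizer $\hat\eta$ on $\mathcal B$ satisfies
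\[
\Phi(\eta)\ge\Phi(\eta)-\Phi(\hat\eta)\ge\tfrac12(1-\epsilon)^2\gamma K|\eta-\hat\eta|_0^2,\qquad\eta\in\mathcal B.
\]
Comparison with \eqref{eq:renup} proves the inequality. Finally, $\Phi$ is measurable in $G$ and continuous in $\eta$. Its minimum and its unique minimizer are therefore measurable in $(c,G)$. \qed

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}
When $Y\sim F_c^n$, the blocks $Y^{(1)},\dots,Y^{(N)}$ are independent with law $F_c^n$, whatever the position $I$ of $Y$. Thus $I$ is independent of all $2N$ blocks. Given the blocks, $\sigma(I)$ is uniform, so $Z=Z^{(\sigma(I))}$ has law $F_c^m$. For the same reason,
\[
\E|U_c(Y)-U_c(Z)|^2=\E\,\mathcal W_2^2(\mu_N,\mu_N'),
\]
where $\mathcal W_2$ is the quadratic Wasserstein distance and $\mu_N,\mu'_N$ are the empirical laws of the $U_c(Y^{(i)})$ and of the $U_c(Z^{(i)})$.

Let $\mu,\mu'$ be the corresponding population laws. By Rosenthal's inequality their fifth moments are bounded uniformly in $c$ and $B$. On any class of laws on $\mathbb R^l$ with bounded fifth moments, $\E\,\mathcal W_2^2(\mu_N,\mu)\to0$ uniformly as $N\to\infty$ \cite[Theorem 1]{FG}. Along any sequence of centers with $B\to\infty$, Lyapunov's central limit theorem shows that $\mu$ and $\mu'$ converge weakly to $\mathcal N(0,I_l)$. The moment bound makes this a convergence in $\mathcal W_2$. Hence $\sup_c\mathcal W_2(\mu,\mu')\to0$, and the triangle inequality finishes the proof. \qed

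\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Put $\Delta=\theta-c$ and $d=\Sigma(c)^{-1/2}\Delta$, so that $|d|^2=\|\Delta\|_\theta^2+O(|\Delta|^3)$. Expectations and $L^p$ norms refer to the pair $(Y,Z)$ of Lemma~\ref{lem:match}. Constants may depend on $B$ and $N$ but not on $c$.

Each law under consideration has a positive density $g=\E[\Lambda\mid Z]$ with respect to $F_c^m$, where
\[
\Lambda=\frac{dF_\theta^n}{dF_c^n}(Y)\quad\text{for }M_c,\qquad\Lambda=\frac{dR_c^\beta}{dF_c^m}(Z)\quad\text{for }R_c^\beta.
\]
In the first case,
\begin{align*}
\log\Lambda&=n(\eta(\theta)-\eta(c))^\top(\bar s(Y)-c)-n\KL(F_c\|F_\theta)\\
&=\sqrt n\,d^\top U_c(Y)+O(|\Delta|^2)(1+|U_c(Y)|).
\end{align*}
The second case is the same, with linear term $\beta\sqrt m\,d^\top U_c(Z)$.

\emph{Small $\Delta$.} The uniform exponential moments give $\delta_0>0$ such that the following holds for $|\Delta|\le\delta_0$. Both $\Lambda$ and $1/\Lambda$ are bounded in $L^6$, and $\Lambda-1$ equals the linear term up to $O(|\Delta|^2)$ in $L^6$. By the conditional Jensen inequality, $1/g$ is bounded in $L^6$ and $g=1+\zeta+O(|\Delta|^2)$ in $L^6$, where
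\[
\zeta=\sqrt n\,d^\top\E[U_c(Y)\mid Z]\quad\text{for }M_c,\qquad\zeta=\beta\sqrt m\,d^\top U_c(Z)\quad\text{for }R_c^\beta.
\]
For $x>0$ we have the elementary inequalities
\[
\big|x\log x-x+1-\tfrac12(x-1)^2\big|\le|x-1|^3,\qquad x\log^2x\le(x-1)^2.
\]
Apply them to the ratio $x=g_1/g_2$ of two of the densities, multiply by $g_2$, and use H\"older's inequality. This gives
\[
\E\,g_1\log\frac{g_1}{g_2}=\tfrac12\E(\zeta_1-\zeta_2)^2+O(|\Delta|^3),\qquad\E\,g_1\log^2\frac{g_1}{g_2}=O(|\Delta|^2).
\]
The vector $U_c(Z)$ has mean zero and identity covariance, and $\E[U_c(Y)\mid Z]-U_c(Z)$ has $L^2$ norm at most $\varepsilon$. So the $L^2$ norm of $\zeta_1-\zeta_2$ equals $(1-\beta)\sqrt m\,|d|$ for the pair $(R_c^\beta,R_c^1)$. For the pair $(R_c^\beta,M_c)$, in either order, it is at most $(|\beta\sqrt m-\sqrt n|+\varepsilon\sqrt n)|d|$. This proves the claims for $|\Delta|\le\delta_0$.

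\emph{Large $\Delta$.} For $|\Delta|>\delta_0$ it suffices to bound $\E\,g_1\log^2(g_1/g_2)$ by a constant. The set $\eta(\Theta)$ is compact in the open natural parameter space. Hence there is $\delta_1>0$ such that $\Lambda$, and therefore $g$, is uniformly bounded in $L^{1+\delta_1}$. Also, $\log g$ is uniformly bounded in every $L^p$. Indeed, its positive part is controlled by $\E g=1$, and its negative part by $\log g\ge\E[\log\Lambda\mid Z]$. H\"older's inequality gives the bound. \qed

\section{Proof of Lemma~\ref{lem:center}}\label{app:center}
Let $S_k=e_1+\dots+e_k$. Burkholder's inequality gives $\E|S_k|^4\le Ck^2$. Since $|c_{k+1}-\theta|\le|S_k|/k$, the first claim follows.

The projection is inactive when $|S_k|/k$ is less than the distance from $\theta$ to $\partial\Theta$. Consequently,
\[
\big|\,\|c_{k+1}-\theta\|_\theta^2-\|S_k/k\|_\theta^2\,\big|\le C|S_k/k|^3,
\]
and the right side has summable expectations. It remains to study
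\[
\sum_{i\le k}\frac{\|S_i\|_\theta^2}{i^2}=\sum_{j\le k}p_jX_j,\qquad p_j=\sum_{i=j}^k\frac1{i^2}\le\frac2j,\quad X_j=\|S_j\|_\theta^2-\|S_{j-1}\|_\theta^2.
\]
We have $\E X_j^2\le Cj$. The sum $\sum_jp_j(X_j-\E[X_j\mid\mathcal H_{j-1}])$ therefore has variance $O(\log k)$. Moreover, $\E[X_j\mid\mathcal H_{j-1}]=\E[\|e_j\|_\theta^2\mid\mathcal H_{j-1}]$. So $\sum_jp_j\E[X_j\mid\mathcal H_{j-1}]$ differs from $v\sum_jp_j=v\sum_{i\le k}1/i$ by at most $C\sum_j|c_j-\theta|/j$, which has bounded expectation. Dividing by $\log k$ proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:bayes}}\label{app:bayes}
After an affine change of variables, $\theta=0$, $\Sigma$ is the identity, and the prior has independent coordinates. Both laws are then products over the $l$ coordinates. In Steps 1--3 we treat one coordinate, with prior $\mathcal N(\theta_0,1/\tau)$. The divergences computed there add over the coordinates.

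\emph{Step 1: reduction to one matrix.} The posterior mean in stage $t$ is $\mu_t=(\tau\theta_0+\sum_{i\le t}\sum_jy_{i,j})/(\tau+Dt)$. Given the data, the samples are independent, with laws $\mathcal N(\mu_t,1+(\tau+Dt)^{-1})$. Thus $P=\mathcal N(0,I)$ and $Q=\mathcal N(\bar\mu,I+A_T)$, where $A_T\succeq0$ and $|\bar\mu|=O(1)$. Let $C_T$ be the $T\times T$ matrix with entries $1/\max(i,t)$. We have
\[
\Cov(\mu_i,\mu_t)=\frac{D\min(i,t)}{(\tau+Di)(\tau+Dt)}=\frac1{D\max(i,t)}+O\Big(\frac1{it}\Big).
\]
Hence $A_T$ is within bounded Frobenius distance of $A_T'=D^{-1}C_T\otimes\mathbf 1_K\mathbf 1_K^\top$. The nonzero eigenvalues of $A_T'$ are those of $\rho C_T$, and $\|C_T\|_F^2=O(\log T)$. Suppose $\chi(0)=0$ and $|\chi'(x)|\le x$ for $x\ge0$. The Hoffman--Wielandt and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:HW}
|\tr\chi(A_T)-\tr\chi(\rho C_T)|\le\|A_T-A_T'\|_F\big(\|A_T\|_F+\|A_T'\|_F\big)=O(\sqrt{\log T}).
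\end{equation}

\emph{Step 2: a determinant.} Let $\varphi(z)=\sqrt{z+1/4}-1/2$. We claim that, for $z>0$,
\begin{equation}\label{eq:det}
\frac{\log\det(I+zC_T)}{\log T}\to\varphi(z),\qquad\frac{\tr[zC_T(I+zC_T)^{-1}]}{\log T}\to z\varphi'(z).
\end{equation}
The matrix $C_T$ is a section of the Hilbert $L$-matrix, whose spectral theory is developed in \cite{Stampach}. We give a direct proof of the claim.

Let $X_t$ be the average of the first $t$ terms of a sequence of independent standard normal variables. Then $(X_t)_{t\le T}$ has covariance $C_T$. Observe $\sqrt zX_t$ with independent standard normal noise, and let $p_t$ be the variance of $X_t$ given the observations before time $t$. Then
\[
\det(I+zC_T)=\prod_{t\le T}(1+zp_t),\qquad p_{t+1}=\frac{t^2}{(t+1)^2}\,\frac{p_t}{1+zp_t}+\frac1{(t+1)^2}.
\]
The numbers $q_t=tp_t\in(0,1]$ satisfy $q_{t+1}=q_t+(1-q_t-zq_t^2)/t+O(t^{-2})$. With $q_*=\varphi(z)/z$ we have $1-q-zq^2=-(q-q_*)(1+z(q+q_*))$. Hence, for large $t$,
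\[
|q_{t+1}-q_*|\le(1-1/t)|q_t-q_*|+O(t^{-2}),
\]
and so $q_t\to q_*$. This proves the first limit in \eqref{eq:det}. The second follows because $\log\det(I+zC_T)$ is concave in $z$, and derivatives of concave functions converge wherever the limit is differentiable.

\emph{Step 3: the divergences.} Up to $O(1)$ terms from $\bar\mu$, the quantities $\KL(Q\|P)$, $\KL(P\|Q)$, and $-\log\int(dP)^\gamma(dQ)^{1-\gamma}$ with $0<\gamma<1$ equal $\frac12\tr\chi(A_T)$. The function $\chi(x)$ is, respectively,
\[
x-\log(1+x),\qquad\log(1+x)-\frac x{1+x},\qquad\log(1+\gamma x)-\gamma\log(1+x).
\]
All three satisfy the conditions for \eqref{eq:HW}. We use \eqref{eq:det}, together with $\tr C_T=\log T+O(1)$, $\rho=\kappa^2+\kappa$, and $\varphi'=1/(2\varphi+1)$. Summing over the coordinates gives
\[
r_1\to\rho-\kappa=\kappa^2,\qquad r_2\to\kappa-\frac\rho{2\kappa+1}=\frac{\kappa^2}{2\kappa+1},
\]
and
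\[
-\frac1{\lambda_T}\log\int(dP)^\gamma(dQ)^{1-\gamma}\to\Gamma(\gamma):=\varphi(\gamma\rho)-\gamma\kappa.
\]

\emph{Step 4: total variation.} At $\gamma_*=(\kappa+2)/(4\kappa+4)\in(0,1)$ we have $\varphi(\gamma_*\rho)=\kappa/2$. Therefore $\Gamma'(\gamma_*)=0$ and $\Gamma(\gamma_*)=\kappa^2/(4\kappa+4)$. Let $H_T=\int(dP)^{\gamma_*}(dQ)^{1-\gamma_*}$, let $dR=(dP)^{\gamma_*}(dQ)^{1-\gamma_*}/H_T$, and put $L=\log(dP/dQ)$. Then
\[
H_T\,\E_Re^{-|L|}\le\int\min\{dP,dQ\}\le H_T.
\]
For small $\delta>0$, Step 3 gives
\[
\lambda_T^{-1}\log\E_Re^{\pm\delta L}\to\Gamma(\gamma_*)-\Gamma(\gamma_*\pm\delta)=O(\delta^2).
\]
By Markov's inequality, $L/\lambda_T\to0$ in $R$-probability. Hence $\E_Re^{-|L|}=e^{-o(\lambda_T)}$, and $r_3\to\Gamma(\gamma_*)$. \qed

\end{document}
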